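# A Short Proof of Global Convergence and Rate for Block Coordinate Descent in Regularized Multiconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Yin proved that block coordinate descent, with any mixture of exact, proximal, and extrapolated prox-linear updates, converges to a critical point if it has a limit point at which the Kurdyka–Łojasiewicz inequality holds. They also estimated the rate. This paper gives a short, self-contained proof of both results. The main observation is that a multiple of a power of the energy, minus the truncated distance to the limit point, is nonincreasing wherever the iterates lie. Consequently, there is no need to trap the iterates in a neighborhood or to study their set of limit points. The rates follow from a one-step recursion for the same energy. The restarting step of the original method is needed only for finite termination.

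**Key words.** block coordinate descent, block multiconvex, Kurdyka–Łojasiewicz inequality, extrapolation, convergence rate

**AMS subject classifications.** 65K05, 90C26, 90C30

## 1. Introduction

The subject of this paper is the problem

$$
\min_{x\in\mathbb R^n}\ F(x)\equiv f(x_1,\dots,x_s)+\sum_{i=1}^s r_i(x_i), \tag{1.1}
$$

in which $f$ is differentiable and each $r_i$ is a proper, extended-valued convex function of the block $x_i$. Typically $f$ is convex in each block but not jointly convex.

Block coordinate descent (BCD) visits the blocks in turn. Put

$$
f_i^k(v)=f(x_1^k,\dots,x_{i-1}^k,v,x_{i+1}^{k-1},\dots,x_s^{k-1}).
$$

In the method of Xu and Yin [19], the new block $x_i^k$ minimizes one of three functions of $v$:

$$
\textit{Original:}\quad f_i^k(v)+r_i(v); \tag{1.2a}
$$

$$
\textit{Proximal:}\quad f_i^k(v)+\tfrac12L_i^{k-1}\|v-x_i^{k-1}\|^2+r_i(v); \tag{1.2b}
$$

$$
\textit{Prox-linear:}\quad \langle \hat g_i^k,v-\hat x_i^{k-1}\rangle+\tfrac12L_i^{k-1}\|v-\hat x_i^{k-1}\|^2+r_i(v). \tag{1.2c}
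$$

Here $\hat x_i^{k-1}=x_i^{k-1}+\omega_i^{k-1}(x_i^{k-1}-x_i^{k-2})$ and $\hat g_i^k=\nabla f_i^k(\hat x_i^{k-1})$.

> **Algorithm 1.** BCD for (1.1).
>
> Choose $x^{-1}=x^0\in\operatorname{dom}F$. For $k=1,2,\dots$:
>
> 1. For $i=1,\dots,s$, obtain $x_i^k$ from (1.2a), (1.2b), or (1.2c).
> 2. *Restart (optional).* If $F(x^k)\ge F(x^{k-1})$, recompute $x^k$ by step 1 with all $\omega_i^{k-1}=0$.

The main result of [19], Theorems 2.8 and 2.9 there, concerns Algorithm 1 with restart. If $F$ satisfies the Kurdyka–Łojasiewicz (KL) inequality at a limit point, then that point is critical, and the whole sequence converges to it at a rate determined by the KL exponent. Proofs of such results begin with a descent estimate and a subgradient estimate. Most of the work then goes into three further steps.

The first is to bound the step lengths by a telescoping sum. For explicit gradient methods this is immediate [1]. For implicit updates, the subgradient at $x^k$ is controlled by earlier steps. The usual argument [3, 4, 5, 10] therefore couples consecutive steps and separates them after summation, and extrapolation adds further terms [19, 20]. Merlet and Pierre [14] avoid the coupling by distinguishing whether a step halves the energy. See [2] for a two-step scheme and [21] for a recent related dichotomy.

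The second is localization, since the KL inequality holds only near the limit point. An induction that traps the iterates in a ball is used in [4, 5, 8, 19]. Bolte, Sabach, and Teboulle [10] replace it by an analysis of the set of limit points and a uniform KL inequality near that set. This requires a bounded sequence and the KL property at all its limit points. Their approach has been adapted to inertial block methods in [12, 15]. For the weights considered here, [12, Theorem 8] also requires either restart or $\delta^2<\ell/L$, in the notation of Assumption 2 below.

The third is to extract the rate. This leads to an implicit recursion, either for tail lengths [3, 19] or for objective values [8, 11], which is solved by another case distinction.

### 1.1. Contributions

We prove Theorems 2.8 and 2.9 of [19] in full, and each of the three steps takes a few lines. For a nonincreasing energy $E_k$ and an exponent $\sigma\in[\frac12,1)$, we show that

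$$
E_{k-1}^{\sigma}\le C\sqrt{E_{k-1}-E_k}
$$

whenever $x^k$ is within distance $\rho$ of the limit point $\bar x$. Because the earlier energy stands on the left, the telescoping bound and the sublinear rate each follow from one tangent-line inequality. Localization is replaced by the observation that, for a suitable $M$,

$$
M E_k^{1-\sigma}-\min\{\rho,\|x^k-\bar x\|\}
$$

is nonincreasing whether or not $x^k$ is near $\bar x$. We use the KL inequality only for $F$ and only at $\bar x$, and we do not assume bounded iterates. Restart enters only in the finite termination statement, which is false without it.

Several ingredients are known. The two preliminary estimates are those of [19], and the first goes back to [7]. Both are proved below. Adding a multiple of the squared step to the objective is standard for inertial methods [15, 16]. That such a term preserves KL exponents in $[\frac12,1)$ was shown by Li and Pong [13]. Lemma 2.5 uses this idea to obtain a bound of the Merlet–Pierre type without their dichotomy. The separation of such a bound from the convergence argument is emphasized, in continuous time, by Bárta [6]. Our contribution is the truncated-distance argument, for which we know no earlier source, and the short proof obtained by combining it with these ingredients.

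### 1.2. Applications

The nonnegative matrix and tensor factorization models solved in [19] minimize a polynomial over an orthant, so the KL inequality holds for them [9]. By Theorem 2.6, every bounded run satisfying Assumption 2 converges, even if the objective is never evaluated for the restart test.

### 1.3. Organization

Section 2 gives the assumptions and the convergence analysis, and section 3 contains closing comments. Appendix A derives the rates and a local convergence result.

## 2. Convergence analysis

Throughout, $\{x^k\}$ is a sequence generated by Algorithm 1, with or without restart, and the following two assumptions are in force.

**Assumption 1.** The restriction of $F$ to $\operatorname{dom}F$ is continuous, and $\nabla f$ is Lipschitz continuous on bounded sets.

**Assumption 2.** The blocks are partitioned into sets $\mathcal I_1,\mathcal I_2,\mathcal I_3$, which use (1.2a), (1.2b), (1.2c), respectively. There are constants $0<\ell\le L$ and $\delta\in(0,1)$ such that $\ell\le L_i^{k-1}\le L$ for all $i$ and $k\ge1$, and:

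1. For $i\in\mathcal I_1$, the function $f_i^k$ is strongly convex with modulus $L_i^{k-1}$.
2. For $i\in\mathcal I_3$, the function $f_i^k$ is convex, the weights satisfy $0\le\omega_i^{k}\le\delta\sqrt{L_i^{k-1}/L_i^{k}}$, and

$$
f_i^k(x_i^k)\le f_i^k(\hat x_i^{k-1})+\langle\hat g_i^k,x_i^k-\hat x_i^{k-1}\rangle+\tfrac12L_i^{k-1}\|x_i^k-\hat x_i^{k-1}\|^2. \tag{2.1}
$$

*Remark 2.1.* All of these conditions are hypotheses of [19, Theorems 2.8 and 2.9], which are likewise stated on $\mathbb R^n$, with constraints on individual blocks included in the $r_i$. For $i\in\mathcal I_2$, the function $f_i^k$ may be nonconvex. When an iteration is restarted, the parameters refer to the pass that is kept. Restart, called (M1) in [19], is thus one admissible way of choosing the weights.

We write $\partial$ for the limiting subdifferential and call $x$ *critical* if $0\in\partial F(x)$. We need only three basic facts [18, Chapters 8 and 10]:

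- $\partial F(x)=\nabla f(x)+\partial r_1(x_1)\times\dots\times\partial r_s(x_s)$.
- If $h$ is continuously differentiable and $v$ minimizes $h+r_i$, then $-\nabla h(v)\in\partial r_i(v)$.
- If $y^j\to y$, $F(y^j)\to F(y)<\infty$, and $\operatorname{dist}(0,\partial F(y^j))\to0$, then $y$ is critical.

### 2.1. Preliminary results

Fix a point $\bar x\in\operatorname{dom}F$, and subtract a constant from $f$ so that

$$
F(\bar x)=0.
$$

Define the step length, its weighted square, and the energy by

$$
d_k=\|x^k-x^{k-1}\|,\qquad A_k=\frac12\sum_{i=1}^sL_i^{k-1}\|x_i^k-x_i^{k-1}\|^2,\qquad E_k=F(x^k)+\delta A_k,
$$

with $d_0=A_0=0$. Let $\Delta_k=E_{k-1}-E_k$, and put $\hat x_i^{k-1}=x_i^{k-1}$ for $i\notin\mathcal I_3$. The constants $C_0,C_1,C_2,M$ below depend on neither $k$ nor $x^0$.

**Lemma 2.1 (descent).** *There is $C_0>0$ such that, for all $k\ge1$, we have $\Delta_k\ge0$ and*

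$$
d_k+d_{k-1}\le C_0\sqrt{\Delta_k},\qquad E_{k-1}\le F(x^k)+\frac{\Delta_k}{1-\delta}. \tag{2.2}
$$

*Proof.* Fix $i$ and write $u=x_i^{k-1}$, $u^+=x_i^k$, $\hat u=\hat x_i^{k-1}$, $\lambda=L_i^{k-1}$, and $G=f_i^k+r_i$. We claim that

$$
G(u^+)+\tfrac\lambda2\|u^+-u\|^2\le G(u)+\tfrac\lambda2\|u-\hat u\|^2. \tag{2.3}
$$

For $i\in\mathcal I_2$, compare the values of (1.2b) at $u^+$ and $u$. For the other blocks, recall that a $\lambda$-strongly convex function $h$ with minimizer $u^+$ satisfies $h(u^+)+\frac\lambda2\|u^+-u\|^2\le h(u)$. For $i\in\mathcal I_1$, take $h=G$. For $i\in\mathcal I_3$, take $h$ to be (1.2c) plus the constant $f_i^k(\hat u)$. Then $G(u^+)\le h(u^+)$ by (2.1), and $h(u)\le G(u)+\frac\lambda2\|u-\hat u\|^2$ by the convexity of $f_i^k$. This proves (2.3).

Summing over $i$ and using the bound on the weights gives $F(x^k)+A_k\le F(x^{k-1})+\delta^2A_{k-1}$, that is,

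$$
\Delta_k\ge(1-\delta)(A_k+\delta A_{k-1}).
$$

Since $A_j\ge\ell d_j^2/2$, the first inequality in (2.2) holds with $C_0=2/\sqrt{\ell\delta(1-\delta)}$. The second follows from $E_{k-1}=F(x^k)+\delta A_k+\Delta_k$ and $A_k\le\Delta_k/(1-\delta)$. ∎

**Lemma 2.2 (subgradient bound).** *There is $C_1>0$ such that*

$$
\operatorname{dist}(0,\partial F(x^k))\le C_1\sqrt{\Delta_k}\qquad\text{whenever }\|x^k-\bar x\|\le1\text{ and }\Delta_k\le1.
$$

*Proof.* The optimality condition for block $i$ reads

$$
-\nabla_if(z^i)-\lambda_i(x_i^k-\hat x_i^{k-1})\in\partial r_i(x_i^k).
$$

Here $\lambda_i=0$ for $i\in\mathcal I_1$ and $\lambda_i=L_i^{k-1}$ otherwise. The point $z^i$ is $(x_1^k,\dots,x_{i-1}^k,v,x_{i+1}^{k-1},\dots,x_s^{k-1})$, with $v=\hat x_i^{k-1}$ for $i\in\mathcal I_3$ and $v=x_i^k$ otherwise. Hence $\partial F(x^k)$ contains the vector with blocks

$$
w_i=\nabla_if(x^k)-\nabla_if(z^i)-\lambda_i(x_i^k-\hat x_i^{k-1}).
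$$

Let $\kappa=\sqrt{L/\ell}$. By the bound on the weights, both $\|x^k-z^i\|$ and $\|x_i^k-\hat x_i^{k-1}\|$ are at most $d_k+\kappa d_{k-1}\le\kappa C_0\sqrt{\Delta_k}$. If $L_G$ is a Lipschitz constant of $\nabla f$ on the closed ball of radius $1+\kappa C_0$ about $\bar x$, it follows that $\|w_i\|\le(L_G+L)\kappa C_0\sqrt{\Delta_k}$ for every $i$. ∎

**Lemma 2.3 (limit points are critical).** *If $\bar x$ is a limit point of $\{x^k\}$, then $E_k\downarrow0$ and $\bar x$ is critical.*

*Proof.* Let $x^{k_j}\to\bar x$. By Assumption 1, $F(x^{k_j})\to0$. Since $E_k\ge F(x^k)$, the nonincreasing sequence $E_k$ has a finite limit. Thus $\Delta_k\to0$, and $A_k\le Ld_k^2/2\to0$ by (2.2). Therefore $\lim E_k=\lim F(x^{k_j})=0$. Finally, Lemma 2.2 gives $\operatorname{dist}(0,\partial F(x^{k_j}))\to0$, so $\bar x$ is critical. ∎

### 2.2. Kurdyka–Łojasiewicz inequality

**Definition 2.4.** The function $F$ satisfies the *KL inequality at $\bar x\in\operatorname{dom}F$ with exponent $\theta\in[0,1)$* if there are $c>0$ and $\rho\in(0,1]$ such that

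$$
\bigl(F(x)-F(\bar x)\bigr)^\theta\le c\operatorname{dist}(0,\partial F(x)) \tag{2.4}
$$

whenever $\|x-\bar x\|<\rho$, $\partial F(x)\neq\emptyset$, and $F(x)>F(\bar x)$.

This is inequality (2.14) of [19], where the desingularizing function is a multiple of $t^{1-\theta}$. We require it only above the level $F(\bar x)$.

### 2.3. Global convergence and rate

The KL inequality gives the following estimate for a single iteration.

**Lemma 2.5 (one-step estimate).** *Assume (2.4), and let $\sigma=\max\{\theta,\frac12\}$. There are $C_2>1$ and $M>0$ such that, whenever $\|x^k-\bar x\|<\rho$ and $0\le E_k\le E_{k-1}\le1$,*

$$
E_{k-1}^\sigma\le C_2\sqrt{\Delta_k} \tag{2.5}
$$

*and*

$$
d_k\le M\bigl(E_{k-1}^{1-\sigma}-E_k^{1-\sigma}\bigr). \tag{2.6}
$$

*Proof.* Both $e=\max\{F(x^k),0\}$ and $\Delta_k$ lie in $[0,1]$. We have $e^\sigma\le cC_1\sqrt{\Delta_k}$. Indeed, this is trivial if $e=0$, and otherwise it follows from $e^\sigma\le e^\theta$, (2.4), and Lemma 2.2. By (2.2), the subadditivity of $t^\sigma$, and $\frac12\le\sigma<1$,

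$$
E_{k-1}^\sigma\le e^\sigma+\Bigl(\frac{\Delta_k}{1-\delta}\Bigr)^\sigma\le\Bigl(cC_1+\frac1{1-\delta}\Bigr)\sqrt{\Delta_k}.
$$

This is (2.5). If $E_{k-1}=0$, both sides of (2.6) vanish. Otherwise the concavity of $t^{1-\sigma}$, (2.5), and (2.2) give

$$
E_{k-1}^{1-\sigma}-E_k^{1-\sigma}\ge\frac{(1-\sigma)\Delta_k}{E_{k-1}^\sigma}\ge\frac{1-\sigma}{C_2}\sqrt{\Delta_k}\ge\frac{1-\sigma}{C_0C_2}\,d_k.\qquad∎
$$

We can now prove the main result.

**Theorem 2.6 (global convergence).** *Under Assumptions 1 and 2, suppose that $\{x^k\}$ has a limit point $\bar x$ at which $F$ satisfies the KL inequality. Then $\bar x$ is critical and $x^k\to\bar x$. Moreover,*

$$
\|x^k-\bar x\|\le ME_k^{1-\sigma}\qquad\text{for all large }k. \tag{2.7}
$$

*Proof.* By Lemma 2.3, $\bar x$ is critical and $E_k\downarrow0$. Choose $k_0$ with $E_{k_0}\le1$, and let

$$
D_k=\min\{\rho,\|x^k-\bar x\|\}.
$$

For every $k>k_0$,

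$$
D_{k-1}-D_k\le M\bigl(E_{k-1}^{1-\sigma}-E_k^{1-\sigma}\bigr).
$$

Indeed, if $D_k=\rho$, the left side is nonpositive. If $D_k<\rho$, the left side is at most $d_k$ by the triangle inequality, and (2.6) applies.

Thus $ME_k^{1-\sigma}-D_k$ is nonincreasing for $k\ge k_0$. It tends to zero along a subsequence on which $x^k\to\bar x$, so it is nonnegative for all $k\ge k_0$. Hence $D_k\le ME_k^{1-\sigma}\to0$, which gives both $x^k\to\bar x$ and (2.7). ∎

The rates are read off from (2.5) and (2.7). The calculation is in Appendix A.

**Theorem 2.7 (convergence rate).** *In the setting of Theorem 2.6, let $\theta$ be the exponent in (2.4).*

1. *If $\theta=0$ and restart is used, then $x^k=\bar x$ for all large $k$.*
2. *If $\theta\in[0,\frac12]$, there are $C>0$ and $\tau\in(0,1)$ such that $\|x^k-\bar x\|\le C\tau^k$ for all large $k$.*
3. *If $\theta\in(\frac12,1)$, there is $C>0$ such that $\|x^k-\bar x\|\le Ck^{-(1-\theta)/(2\theta-1)}$ for all large $k$.*

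*Remark 2.2.* Part 1 fails without restart. Take $n=s=1$, $f(x)=\frac12\max\{x,0\}^2$, and $r_1=0$. Apply (1.2c) with $L_1^k=1$, $\omega_1^k=\frac12$, and $x^0=1$. Then $x^k=-1+2^{1-k}$ never reaches its limit $-1$. Yet $F$ is constant near $-1$, so (2.4) holds there with $\theta=0$.

In [19], global convergence is deduced from a local result, Lemma 2.6 there, which also yields convergence to a global minimizer from a nearby start. We did not need these statements, but they too follow from Lemma 2.5, as shown in Appendix A.

**Corollary 2.8 (local convergence).** *Let $F$ satisfy (2.4) at a point $\bar x$, not assumed to be a limit point. If $x^0$ is close enough to $\bar x$ and $F(x^k)\ge F(\bar x)$ for all $k$, then $\{x^k\}$ stays in the ball $\|x-\bar x\|<\rho$ and converges to a point of it. If, in addition, $\bar x$ is a global minimizer and the $r_i$ are closed, the limit is a global minimizer.*

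## 3. Conclusions

Global convergence of BCD follows from a descent estimate, a subgradient estimate, and the monotonicity of one scalar sequence. The proofs of convergence and of the linear and sublinear rates use the update rules only through Lemmas 2.1 and 2.2. They therefore apply to any other method that satisfies those two estimates.

## Appendix A. Proofs of Theorem 2.7 and Corollary 2.8

### A.1. Proof of Theorem 2.7

Let $\gamma=C_2^{-2}\in(0,1)$. Since $x^k\to\bar x$ and $E_k\downarrow0$, (2.5) gives an index $k_1$ such that

$$
E_{k-1}-E_k\ge\gamma E_{k-1}^{2\sigma}\qquad(k>k_1).
$$

We solve this explicit recursion in the classical way (cf. [17, Chapter 2]).

If $\theta\le\frac12$, then $\sigma=\frac12$ and $E_k\le(1-\gamma)E_{k-1}$. Thus (2.7) gives part 2 with $\tau=\sqrt{1-\gamma}$.

If $\theta>\frac12$, then $\sigma=\theta$. We may assume that every $E_k$ is positive, since otherwise (2.7) gives $x^k=\bar x$ for large $k$. By the convexity of $t^{1-2\theta}$,

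$$
E_k^{1-2\theta}-E_{k-1}^{1-2\theta}\ge(2\theta-1)E_{k-1}^{-2\theta}\Delta_k\ge(2\theta-1)\gamma\qquad(k>k_1).
$$

Summing gives $E_k\le\bigl((2\theta-1)\gamma(k-k_1)\bigr)^{-1/(2\theta-1)}$, and (2.7) gives part 3.

For part 1, each iteration that is kept either strictly decreases $F$ or uses no extrapolation. In the latter case, summing (2.3) gives $F(x^k)+A_k\le F(x^{k-1})$. In both cases,

$$
F(x^k)<F(x^{k-1})\quad\text{unless}\quad x^k=x^{k-1}.
$$

In particular, $F(x^k)\downarrow0$. If $F(x^k)>0$ for all $k$, then (2.4) with $\theta=0$ and Lemma 2.2 give $1\le cC_1\sqrt{\Delta_k}$ for all large $k$, contradicting $\Delta_k\to0$. So $F(x^k)$ is eventually constant, and hence so is $x^k$. ∎

### A.2. Proof of Corollary 2.8

We have $0\le F(x^k)\le E_k\le E_0=F(x^0)$. Put $R=\|x^0-\bar x\|+ME_0^{1-\sigma}$. By Assumption 1, every $x^0\in\operatorname{dom}F$ close enough to $\bar x$ satisfies $E_0\le1$ and $R+C_0\sqrt{E_0}<\rho$.

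If $x^0,\dots,x^{k-1}$ lie in the ball, summing (2.6) gives $\|x^{k-1}-\bar x\|\le R$. Since $d_k\le C_0\sqrt{E_0}$, the point $x^k$ lies in the ball as well. Thus (2.5) and (2.6) hold for every $k\ge1$.

By (2.6), $\sum_kd_k\le ME_0^{1-\sigma}$, so $x^k$ converges to some $x^*$ with $\|x^*-\bar x\|\le R<\rho$. By (2.5) and $\Delta_k\to0$, we have $E_k\to0$, and so $F(x^k)\to0$. If the $r_i$ are closed, then $F(x^*)\le0=F(\bar x)$, which proves the last assertion. ∎

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

[2] P. F. Antonietti, B. Merlet, M. Pierre, and M. Verani, *Convergence to equilibrium for a second-order time semi-discretization of the Cahn–Hilliard equation*, AIMS Math., 1 (2016), pp. 178–194.

[3] H. Attouch and J. Bolte, *On the convergence of the proximal algorithm for nonsmooth functions involving analytic features*, Math. Program., 116 (2009), pp. 5–16.

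[4] H. Attouch, J. Bolte, P. Redont, and A. Soubeyran, *Proximal alternating minimization and projection methods for nonconvex problems: An approach based on the Kurdyka–Łojasiewicz inequality*, Math. Oper. Res., 35 (2010), pp. 438–457.

[5] H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods*, Math. Program., 137 (2013), pp. 91–129.

[6] T. Bárta, *Convergence to equilibrium of relatively compact solutions to evolution equations*, Electron. J. Differential Equations, 2014 (2014), no. 81, pp. 1–9.

[7] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2 (2009), pp. 183–202.

[8] G. C. Bento, B. S. Mordukhovich, T. S. Mota, and Yu. Nesterov, *Convergence of Descent Optimization Algorithms under Polyak–Łojasiewicz–Kurdyka Conditions*, preprint, arXiv:2407.00812, 2024.

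[9] J. Bolte, A. Daniilidis, and A. Lewis, *The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems*, SIAM J. Optim., 17 (2007), pp. 1205–1223.

[10] J. Bolte, S. Sabach, and M. Teboulle, *Proximal alternating linearized minimization for nonconvex and nonsmooth problems*, Math. Program., 146 (2014), pp. 459–494.

[11] P. Frankel, G. Garrigos, and J. Peypouquet, *Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates*, J. Optim. Theory Appl., 165 (2015), pp. 874–900.

[12] L. T. K. Hien, D. N. Phan, and N. Gillis, *An inertial block majorization minimization framework for nonsmooth nonconvex optimization*, J. Mach. Learn. Res., 24 (2023); arXiv:2010.12133.

[13] G. Li and T. K. Pong, *Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods*, Found. Comput. Math., 18 (2018), pp. 1199–1232.

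[14] B. Merlet and M. Pierre, *Convergence to equilibrium for the backward Euler scheme and applications*, Commun. Pure Appl. Anal., 9 (2010), pp. 685–702.

[15] P. Ochs, *Unifying abstract inexact convergence theorems and block coordinate variable metric iPiano*, SIAM J. Optim., 29 (2019), pp. 541–570.

[16] P. Ochs, Y. Chen, T. Brox, and T. Pock, *iPiano: Inertial proximal algorithm for nonconvex optimization*, SIAM J. Imaging Sci., 7 (2014), pp. 1388–1419.

[17] B. T. Polyak, *Introduction to Optimization*, Optimization Software, New York, 1987.

[18] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[19] Y. Xu and W. Yin, *A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion*, SIAM J. Imaging Sci., 6 (2013), pp. 1758–1789.

[20] Y. Xu and W. Yin, *A globally convergent algorithm for nonconvex optimization based on block coordinate update*, J. Sci. Comput., 72 (2017), pp. 700–734.

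[21] W. Yang, *Randomized Block and Parallel Proximal Linearization without Mandatory Sweeps*, preprint, arXiv:2612.27491, 2026.
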